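# Online Learning of the Entire Pareto Front

Claude

*Autonomous unpublished manuscript*

## Abstract

The regret of Jiang et al. (2023) for multi-objective online convex optimization asks one learner to reach the Pareto front somewhere. We ask how many learners it takes to reach it everywhere. Reversing their sequence-wise suboptimality gap gives the *front regret* of a population, which is small exactly when every preference vector has a member with small regret. For $m$ objectives in dimension $n$, a grid of linearizations attains front regret $\varepsilon T$ with $O(\varepsilon^{-(m-1)})$ members, and a grid of fixed decisions does so with $O(\varepsilon^{-n})$. We show that neither exponent is ever optimal. For all fixed $n$ and $m$, and $T$ at least of order $\varepsilon^{-2}\log(1/\varepsilon)$, the optimal population size is $\varepsilon^{-\beta+o(1)}$, where $\beta$ is half the expected number of fair coin tosses needed to see either $n$ heads or $m-1$ tails. For two objectives, $\beta=1-2^{-n}$. The lower bound alternately narrows the preference and the optimal decision. The upper bound, which is information-theoretic, tosses coins to decide which of the two to guess.

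## 1 Introduction

An online system with several objectives is often trained before anyone has decided how the objectives should be traded off. A common remedy is to train several models in parallel and choose among them afterwards. Each model is judged by the predictions it actually made, so one that turns out to be needed cannot be added later.

Jiang et al. (2023) introduced Multi-Objective Online Convex Optimization (MO-OCO), with a regret that measures how far a learner's cumulative loss is from being undominated. As they point out, optimizing any one objective already makes this regret small. The regret therefore does not say whether a particular trade-off has been served.

Offline, serving all trade-offs is well understood. With $m$ convex objectives, $O(\varepsilon^{-(m-1)/2})$ decisions suffice to contain an $\varepsilon$-optimal one for every weighting (Dudley, 1974; Bronshtein & Ivanov, 1975). However, these decisions are placed with knowledge of the front. Online, an adversary can bend the front after the learners have committed themselves. The immediate solutions are to discretize the weights or to discretize the $n$-dimensional decision set. The better of the two has exponent $\min\{n,m-1\}$, and we know of no earlier bound with a smaller exponent.

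In this paper, we determine the optimal exponent for every $n$ and $m$. It is

$$\beta=\sum_{i=1}^{m-1}\sum_{j=1}^{n}\binom{i+j-2}{i-1}2^{-(i+j-1)},$$

which is always strictly less than $\min\{n,m-1\}$. For example, two objectives in the plane require $\varepsilon^{-3/4+o(1)}$ learners. The offline problem needs $\varepsilon^{-1/2}$ decisions, and fixed linearizations need $\varepsilon^{-1}$ learners. Changing the weights during play thus gives a polynomial improvement over linearization.

The exponent has a simple source. To force the learners to separate, the adversary must tie one direction of the preference to one direction of the decision. This uses up uncertainty in both, and the adversary has only $m-1$ directions of one kind and $n$ of the other. Our lower bound spends them in a particular order. Our upper bound shows that no sequence of convex losses spends them more efficiently.

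## 2 Preliminaries

Throughout, $n\ge1$ and $m\ge2$ are fixed and $d=m-1$. The positive constants $c,C$, and those hidden in $O$, $\Omega$ and $\asymp$, depend only on $n$ and $m$. Norms are Euclidean, and $\mathbb B$ is the unit ball. Volumes and balls of weight vectors are taken in the $d$-dimensional affine hull of the simplex $\mathcal S_m$.

### 2.1 Multi-Objective Online Convex Optimization

**MO-OCO** is played on a convex body $\mathcal X\subset\mathbb R^n$, that is, a compact convex set with nonempty interior. In round $t$, the learner chooses $x_t\in\mathcal X$ and then observes the function $F_t=(f_t^1,\dots,f_t^m)$. The sequence $F_1,\dots,F_T$ is arbitrary but fixed before play.

**Assumption 1.** The diameter of $\mathcal X$ is at most 1, and each $f_t^i$ is convex and 1-Lipschitz.

Other diameters and Lipschitz constants only rescale the regret. For a preference $\lambda\in\mathcal S_m$, put

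$$\mathrm{Reg}(\lambda)=\sum_{t}\lambda^\top F_t(x_t)-\min_{x\in\mathcal X}\sum_t\lambda^\top F_t(x).$$

Let $\mathcal X^*$ be the Pareto set of $\sum_tF_t$. By Proposition 1 and Appendix C of Jiang et al. (2023), together with the minimax theorem, their regret is $R_{\rm II}(T)=\max\{0,\min_\lambda \mathrm{Reg}(\lambda)\}$. **Linearization** means running a single-objective learner on $\lambda^\top F_t$ for a fixed $\lambda$.

### 2.2 Convex Bodies

**Widths.** For a convex body $A\subset\mathbb R^q$, define

$$w_j(A)=\min_{\dim E=j-1}\ \max_{v\in A-A}\operatorname{dist}(v,E),$$

where $E$ ranges over linear subspaces. Then $w_1\ge\dots\ge w_{q+1}=0$. Widths are translation invariant, homogeneous, and monotone under inclusion. For an ellipsoid they are the axis lengths. John's theorem says that $A$ contains an ellipsoid whose $q$-fold dilate about its center contains $A$. Hence

$$\operatorname{vol}(A+r\mathbb B)\asymp\prod_{j\le q}\max\{w_j(A),r\}\qquad(r\ge0).\tag{1}$$

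**Deep points.** A point $p$ is *$\gamma$-deep* in $A$ if $p\in\gamma u+(1-\gamma)A$ for every $u\in A$. By a classical theorem of Minkowski, the centroid $\operatorname{cen}(A)$ is $1/(q+1)$-deep. Four facts about a $\gamma$-deep point $p$ follow directly from the definition.

- It is $\gamma'$-deep for every $\gamma'\le\gamma$.
- The point $(1-\theta)u+\theta p$ is $\theta\gamma$-deep for all $u\in A$ and $\theta\in(0,1]$.
- We have $p+\gamma(A-A)\subset A$.
- Every nonnegative concave function $\varphi$ on $A$ satisfies

$$\sup_A\varphi\le\varphi(p)/\gamma.\tag{2}$$

## 3 Covering the Pareto Front Online

**Framework overview.** A population has $k$ members. In round $t$, member $a$ chooses $x_t^a\in\mathcal X$, and then $F_t$ is revealed. The members may coordinate and randomize. Write $Y_a=\sum_tF_t(x_t^a)$, and let $\mathrm{Reg}_a(\lambda)$ be the scalar regret of member $a$.

The sequence-wise gap of Jiang et al. measures the distance from the learner to the front. We measure the distance from the front to the learners, allowing a user to choose a member at random.

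**Definition 1 (Front regret).** The front regret is

$$R_{\rm F}(T)=\inf\Big\{r\ge0:\ \forall x^*\in\mathcal X^*\ \exists p\in\mathcal S_k,\ \ \sum_a p_aY_a-r\mathbf 1\le\sum_tF_t(x^*)\Big\}.$$

**Proposition 1.** *We have $R_{\rm F}(T)=\max\{0,\ \max_{\lambda\in\mathcal S_m}\min_a\mathrm{Reg}_a(\lambda)\}$.*

*Proof.* For fixed $x^*$, the least admissible real number $r$ is $\min_p\max_\lambda\lambda^\top(\sum_ap_aY_a-\sum_tF_t(x^*))$. Exchange the minimum and the maximum, and then take the supremum over $x^*$. The claim follows because each $\lambda^\top\sum_tF_t$ has a minimizer in $\mathcal X^*$. ∎

Let $k^*(\varepsilon,T)$ be the least $k$ such that, on every $\mathcal X$, some population of size $k$ has $\mathbb E R_{\rm F}(T)\le\varepsilon T$ for all loss sequences.

### 3.1 Fixed Weights Need a Full Grid

Linearizations on a grid of $k$ weights have front regret $O(Tk^{-1/d}+\sqrt T)$. The following instance shows that the first term cannot be improved with fixed weights, even when $n=1$.

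**Problem instance.** Given weights $\lambda^1,\dots,\lambda^k$, a volume argument provides $\lambda^*\in\mathcal S_m$ with $\max_{i\le d}|\lambda^a_i-\lambda_i^*|\ge h:=ck^{-1/d}$ for all $a$. On $[-1,1]$, use $d$ phases of length $\lfloor T/d\rfloor$, with zero loss in any remaining rounds. In phase $i$, define $F_t$ by

$$\lambda^\top F_t(x)=hx^2-(\lambda_i-\lambda_i^*)x\qquad(\lambda\in\mathcal S_m).$$

The preference $\lambda^*$ favors $x=0$ throughout, while every member is drawn away from 0 at some point.

**Proposition 2.** *Let $T\ge d$. On this instance, either $R_{\rm F}(T)\ge cTk^{-1/d}$, or some member $a$ has regret at least $cTk^{-1/d}$ for its own weight $\lambda^a$ on a prefix of the sequence.*

### 3.2 A Lower Bound for Every Population

Consider a walk that starts at $(1,1)$ and at each step increases one of its two coordinates, chosen by a fair coin. It visits $(i,j)$ with probability $2c_{ij}$, where

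$$c_{ij}=\binom{i+j-2}{i-1}2^{-(i+j-1)}.$$

Thus $\beta=\sum_{i\le d,\,j\le n}c_{ij}$ is half the expected time to leave $[d]\times[n]$. Summing over the ways to leave $[i]\times[j]$ gives

$$\sum_{j'\le j}c_{ij'}+\sum_{i'\le i}c_{i'j}=1.\tag{3}$$

**Problem instance.** Take $\mathcal X=[0,1]^n$. To $\theta\in[0,1]^d$ associate the preference with $\lambda_i=\theta_i/d$ for $i\le d$. For an integer $B\ge2$, put $\delta=B^{-2^{n+d}}$ and $M_{ij}=\delta^{-c_{ij}}$. Each $M_{ij}$ is an integer and is at least $B$.

The adversary keeps intervals $U_1,\dots,U_d$ for the coordinates of $\theta$, and $Z_1,\dots,Z_n$ for those of $x$. All start as $[0,1]$. There is one phase of length $\tau=\lfloor T/(nd)\rfloor$ for each pair $(i,j)$, in lexicographic order. Any remaining rounds have zero loss.

In phase $(i,j)$, write $U_i=[u,u+w]$ and $Z_j=[z,z+\ell]$. The losses are

$$f_t^{i'}(x)=\phi(x_j)-d\,\mathbf 1\{i'=i\}\,x_j,\qquad \phi'(y)=u+w\cdot\operatorname{clip}_{[-1,2]}\Big(\frac{y-z}{\ell}\Big),$$

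so that $\lambda^\top F_t(x)=\phi(x_j)-\theta_ix_j$. After the phase, both intervals are cut into $M_{ij}$ equal pieces. One uniformly random index is drawn, and each of the two intervals is replaced by its piece with that index.

**Theorem 1.** *Let $T\ge nd$. On a cube of diameter 1, every population of size $k$ has $\mathbb ER_{\rm F}(T)\ge cTk^{-1/\beta}$ on some differentiable loss sequence satisfying Assumption 1. This holds even if the members see $F_t$ before acting.*

***Remark.*** Regard $1-\log_\delta|U_i|$ and $\log_\delta|Z_j|$ as temperatures. There are initially $d$ hot bodies and $n$ cold ones. By (3), phase $(i,j)$ equalizes one pair, and $\beta$ is the total heat transferred. This order of contacts is the classical counter-current heat exchange (Mishchenko & Pshenichka, 2017).

## 4 Randomized Rectangle Tracking

We construct a single randomized member that serves any given preference with probability $\varepsilon^{\beta+o(1)}$. The population is built from independent copies. We first let the member see $F_t$ before acting, and remove this lookahead afterwards.

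### 4.1 Near-Optimal Pairs Can Be Tracked by Rectangles

Divide the losses by $\sqrt m\,T$, so that

$$\|F_t(x)-F_t(y)\|\le\|x-y\|/T.\tag{4}$$

This normalization applies to Algorithm 1, Theorem 2 and Appendix C.

Time is divided into stages. Summing over the elapsed rounds of the current stage, define

$$\Phi(x)=\sum_tF_t(x),\qquad \psi(x,\lambda)=\sum_t\max_{y\in\mathcal X}\lambda^\top\big(F_t(x)-F_t(y)\big).$$

On $\mathcal X\times\mathcal S_m$, the *excess* $\psi$ takes values in $[0,1]$, and it is convex and 1-Lipschitz in each argument. It also satisfies

$$\psi(x,\lambda)-\psi(x',\lambda)=\lambda^\top(\Phi(x)-\Phi(x')).\tag{5}$$

The member keeps a *cell* $Q=X\times W$, which is meant to contain the unknown preference and its optimal decision. An *$h$-rectangle* is a product of convex bodies, contained in $Q$, on which $\psi\le h$.

At the start of a stage, the member guesses the decision along the long axes of $X$ and the preference along the long axes of $W$. The coin walk decides how many axes of each kind to guess, and stops once the remaining axes are too short to interact. We will show that a successful guess has two effects. It gives small regret during the stage, and it identifies a smaller cell at the end, including in the directions that were not guessed.

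The regret of a successful stage can still be a small fraction of the comparator's excess. We repay all of these amounts in one *greedy stage*, in which the member guesses the preference precisely and does better than the comparator.

### 4.2 The Algorithm

Let $\rho\ge1/T$ be an accuracy parameter. Set

$$L=\log(2/\rho),\qquad K=e^{\sqrt{L\log L}},\qquad N=1+\Big\lfloor\frac{2(n+m)L}{\log K}\Big\rfloor,$$

$$\eta=\frac1{104N},\qquad \gamma=\frac{\eta}{n+m},\qquad D=\frac{25}{\gamma^2},\qquad \mu=K^{-5}.$$

The set of *levels* is $\Sigma=\{\rho,2\rho,4\rho,\dots\}\cap(0,2]$. We take $\rho$ small enough that $K$ exceeds the constants in the proofs, $1/K\le\eta$, and $D\le\sqrt K$.

---

**Algorithm 1** Randomized Rectangle Tracking (one member, with lookahead)

**Initialize.** Draw $b_1,\dots,b_m$ uniformly from the powers of two in $[\rho/(3m),1]$. Set $X=\mathcal X$, $W=\{\lambda\in\mathcal S_m:b\le\lambda\le4b\}$ and $s=\rho$. Draw a greedy index uniformly from $\{0,\dots,N\}$.

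**For** stage $1,2,\dots$, with $Q=X\times W$:

1. Start at $(i,j)=(1,1)$. While $w_i(W)w_j(X)>\rho$, increase $i$ or $j$ according to a fair coin. Set $r_W=w_i(W)$ and $r_X=w_j(X)$.
2. Draw $\hat x$ uniformly from $X+r_X\mathbb B$, and $\hat\lambda$ uniformly from $W+r_W\mathbb B$.
3. In each round, play a minimizer of $\hat\lambda^\top F_t$ on $X\cap(\hat x+r_X\mathbb B)$. In the stage with the greedy index, instead draw one $\check\lambda$ uniformly from $W$ and play minimizers of $\check\lambda^\top F_t$ on $\mathcal X$.
4. End the stage after the first round at which no $Ks$-rectangle has volume at least $\operatorname{vol}(Q)/K$, or after round $T$. Choose a rectangle $\bar X\times\bar W$ that met this level and volume requirement just before the stage's last round. Let $\bar x,\bar\lambda$ be the centroids of its factors.
5. Draw a level $\hat\sigma$ uniformly from $\Sigma$. Call a $3\hat\sigma$-rectangle *compatible* if its first factor has a $\gamma$-deep point within $r_X$ of $\hat x$, and its second factor has a $\gamma$-deep point within $r_W$ of $\hat\lambda$. Let $\hat X$ be the closed convex hull of the first factors of all compatible rectangles, and $\hat W$ that of the second factors.
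6. Set $X\leftarrow\hat X$, $\ W\leftarrow\{\lambda\in W:(1-\mu)\lambda+\mu\bar\lambda\in\hat W\}$ and $s\leftarrow\hat\sigma$.

If a cell has empty interior, play a fixed point from then on.

---

A uniform draw from a body may be read as a draw from a fine finite grid. The proof only uses lower bounds on the probabilities of convex subsets of relative volume at least $K^{-C}$, and a fine grid preserves these within a factor of two. The algorithm then has finitely many branches, so its arbitrary choices raise no question of measurability.

### 4.3 Theoretical Analysis

**Theorem 2.** *Fix a loss sequence and a preference $\lambda^*$ with all coordinates at least $\rho/m$. With probability at least $\rho^\beta e^{-C\sqrt{L\log L}}$, Algorithm 1 has normalized regret $\mathrm{Reg}(\lambda^*)\le5N\rho$.*

Taking independent copies, removing the lookahead, and applying Theorem 1 gives the main result.

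**Theorem 3.** *For all sufficiently small $\varepsilon$ and all $T\ge C\varepsilon^{-2}\log(1/\varepsilon)$,*

$$c\,\varepsilon^{-\beta}\ \le\ k^*(\varepsilon,T)\ \le\ \varepsilon^{-\beta}\exp\Big(C\sqrt{\log\tfrac1\varepsilon\,\log\log\tfrac1\varepsilon}\Big).$$

***Remark.*** (i) The exponent is symmetric in $n$ and $d$. Waiting for $n$ heads takes $2n$ tosses on average, and waiting for $d$ tails takes $2d$. Either can happen first, so $\beta<\min\{n,d\}$. Some values follow.

| $\beta$ | $n=1$ | $n=2$ | $n=3$ | $n=4$ | $n\to\infty$ |
|---|---|---|---|---|---|
| $m=2$ | 1/2 | 3/4 | 7/8 | 15/16 | 1 |
| $m=3$ | 3/4 | 5/4 | 25/16 | 7/4 | 2 |
| $m=4$ | 7/8 | 25/16 | 33/16 | 77/32 | 3 |

(ii) Expected front regret $C\sqrt{T\log T}$ requires, and is attained with, $T^{\beta/2+o(1)}$ members.

**Comparison with linearization.** Standard linearizations have regret $O(\sqrt T)$ on every prefix. By Proposition 2, they need $\Omega(\varepsilon^{-d})$ members in the regime of Theorem 3, however their fixed weights are placed. The optimal population is smaller by a factor $\varepsilon^{-(d-\beta)+o(1)}$. This gain is large when $n$ is small, and its exponent tends to zero as $n\to\infty$. In that limit, the online exponent is twice the offline exponent $d/2$.

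## 5 Conclusions

We determined, up to a subpolynomial factor, how many online learners are needed to cover a convex Pareto front in fixed dimension. The upper bound uses full loss functions, randomization against an oblivious adversary, and a nonconstructive minimax step. We make no claim of computational efficiency. It remains open whether a first-order method attains the same exponent, and whether the subpolynomial factor can be removed.

# Appendix

Appendix A discusses earlier work and the ideas borrowed from it. Appendix B proves the two lower bounds. Appendix C analyzes Algorithm 1, and Appendix D completes the proof of Theorem 3.

## A Related Work

### A.1 Multi-Objective Online Learning

The closest work is Jiang et al. (2023), whose framework we use. Shafiei & Marecek (2022) study time-varying objectives, and Guan & Xu (2026) study Pareto regret in adversarial bandits. These works evaluate a single decision sequence. Zhang (2024) bounds the hypervolume regret of a set of points for fixed objectives, possibly observed with noise. In our problem the front is created adversarially, and each approximating point is the loss of an entire online trajectory.

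### A.2 Approximate Pareto Sets

Papadimitriou & Yannakakis (2000) study small approximate Pareto sets, and Compton et al. (2026) sharpen their size bounds for convex sets. Definition 1 is an additive, online version of the convex Pareto sets of Diakonikolas & Yannakakis (2008). The portfolios for conic combinations of Gupta et al. (2025) are closely related. All of these results are offline.

### A.3 Proof Techniques

Online algorithms that maintain several solutions appear in Halldórsson et al. (2002) and Albers & Hellwig (2017). Building experts that guess information and then simulate a version-space learner follows Ben-David et al. (2009). Lemma 3 is modeled on the fact that overlapping Macbeath regions are comparable (Ewald et al., 1970). Appendix D uses the standard minimax exchange, as in Abernethy et al. (2009).

## B Omitted Proofs of the Lower Bounds

Both instances satisfy Assumption 1 after the domain and the losses are rescaled by constants.

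### B.1 Proof of Proposition 2

Let $\tau=\lfloor T/d\rfloor$ and $\alpha=1/(32d^2)$. Suppose $R_{\rm F}(T)\le h\tau\alpha^2$. Applying Proposition 1 at $\lambda^*$, some member $a$ has $\sum_t(x^a_t)^2\le\tau\alpha^2$ over the $d$ phases. By Cauchy–Schwarz, $\sum_t|x_t^a|\le d\tau\alpha$.

Put $\Delta=\max_{i\le d}|\lambda_i^a-\lambda_i^*|\ge h$. On every prefix, the member's $\lambda^a$-loss is at least $-\Delta d\tau\alpha=-\tau\Delta/(32d)$.

Some partial sum $S=\sum_{i'\le i}(\lambda^a_{i'}-\lambda^*_{i'})$ with $i\le d$ has $|S|\ge\Delta/2$. Over the first $i$ phases, the fixed decision $\operatorname{sign}(S)/(4d)$ has $\lambda^a$-loss

$$\tau\Big(\frac{ih}{16d^2}-\frac{|S|}{4d}\Big)\le-\frac{\tau\Delta}{16d}.$$

The member's regret on this prefix is therefore at least $\tau h/(32d)$. ∎

### B.2 Proof of Theorem 1

The instance is random, so we may fix the population's randomness. Put $A=\sqrt{nd+2}$ and take $B>A$. Let $\theta^*$ and $x^*$ be the vectors of midpoints of the final intervals, and let $\lambda^*$ be the preference associated with $\theta^*$.

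Consider phase $(i,j)$, and write $M=M_{ij}$. The two intervals have lengths $w=\prod_{j'<j}M_{ij'}^{-1}$ and $\ell=\prod_{i'<i}M_{i'j}^{-1}$. By (3), $w\ell=\delta M^2$.

Write $x_j=z+\ell\xi$ and $\theta_i^*=u+w\zeta$, where $\zeta\in[0,1]$. The loss $\lambda^{*\top}F_t(x)$ exceeds its minimum by

$$e(\xi)=\delta M^2\int_\zeta^\xi\big(\operatorname{clip}_{[-1,2]}(v)-\zeta\big)\,dv.$$

This function is convex. It equals $\delta M^2(\xi-\zeta)^2/2$ when $|\xi-\zeta|\le1$, and is at least $\delta M^2/2$ otherwise. For $x=x^*$, both $\xi$ and $\zeta$ lie in the selected piece of length $1/M$, so $e(\xi)\le\delta/2$.

Suppose a member has $\mathrm{Reg}_a(\lambda^*)\le\tau\delta$. Its total excess over all phases is then at most $\tau\delta(1+nd/2)=\tau\delta A^2/2$. Let $\bar\xi$ be its average value of $\xi$ in phase $(i,j)$. Jensen's inequality and $M>A$ give $|\bar\xi-\zeta|\le A/M$. Thus, in every phase, the selected piece meets $[\bar\xi-A/M,\bar\xi+A/M]$.

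At most $2A+2$ pieces meet this interval. The value $\bar\xi$ is determined by the indices drawn in earlier phases, even with lookahead, and the new index is independent of them. Hence

$$\Pr[\mathrm{Reg}_a(\lambda^*)\le\tau\delta]\le\prod_{i,j}\frac{2A+2}{M_{ij}}=(2A+2)^{nd}\delta^\beta.$$

Choose the least integer $B>A$ for which the right side is at most $1/(2k)$. Then $\delta\ge ck^{-1/\beta}$. By a union bound, $R_{\rm F}(T)>\tau\delta$ with probability at least $1/2$. ∎

## C Omitted Proofs of Theorem 2

Let $x^*$ minimize $\sum_{t\le T}\lambda^{*\top}F_t$. With probability at least $cL^{-m}$, the initial draw satisfies $\frac32b_i\le\lambda_i^*<3b_i$ for all $i$. Condition on this event. The initial cell $Q_0=\mathcal X\times W_0$ is then a product of convex bodies containing $(x^*,\lambda^*)$. The cells are nested, so we always have

$$4\lambda-\lambda'\ge0\quad\text{for all }\lambda,\lambda'\in W.\tag{6}$$

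In Sections C.1–C.4, we fix a stage whose cell $Q=X\times W$ is a product of convex bodies containing $(x^*,\lambda^*)$. The functions $\Phi$ and $\psi$ refer to the whole stage. The length of the stage and the rectangle $\bar X\times\bar W$ do not depend on the draws made in it. One round adds at most $1/T\le\rho$ to $\psi$, so $\bar X\times\bar W$ is a $2Ks$-rectangle.

### C.1 The Rectangle Around the Target

**Lemma 1.** *There is $\kappa=c/K$ such that $\bar x+\kappa(X-X)\subset\bar X$ and $\bar\lambda+\kappa(W-W)\subset\bar W$. Moreover, let $\sigma\ge s$, and let $(x,\lambda)\in Q$ satisfy $\psi(x,\lambda)\le2\sigma$. Then*

$$\psi(x',\lambda)\le K^4\sigma\quad\text{and}\quad\psi(x,\lambda')\le K^4\sigma\qquad\text{for all }x'\in\bar X,\ \lambda'\in\bar W.$$

*Proof.* We have $\operatorname{vol}\bar X\ge\operatorname{vol}X/K$. Choose affine coordinates in which $\mathbb B\subset X\subset n\mathbb B$. The John ellipsoid of $\bar X$ has volume at least $c/K$ and semi-axes at most $n$, so each semi-axis is at least $c/K$. Hence $\bar X-\bar X\supset(c/K)(X-X)$. The first inclusion follows because $\bar x$ is $1/(n+1)$-deep. The same argument applies to $\bar W$.

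Put $H=2Ks$ and $\Delta(y)=\Phi(y)-\Phi(\bar x)$. By (5), $|\lambda'^\top\Delta|\le H$ on $\bar X$ for every $\lambda'\in\bar W$. Since $(1-\kappa)\bar\lambda+\kappa\lambda\in\bar W$, it follows that $|\lambda^\top\Delta|\le2H/\kappa$ on $\bar X$.

Let $\nu$ be either $\lambda$ or $4\lambda-\lambda'$. By (6), $\nu^\top\Delta$ is convex. It vanishes at $\bar x$ and is at most $10H/\kappa$ on $\bar X$. The point $x^-=\bar x-\kappa(x-\bar x)$ lies in $\bar X$, and $(1+\kappa)\bar x=x^-+\kappa x$. Convexity therefore gives

$$\nu^\top\Delta(x)\ge-10H/\kappa^2.$$

Using the two choices of $\nu$ in turn,

$$\psi(x',\lambda)=\psi(x,\lambda)+\lambda^\top\Delta(x')-\lambda^\top\Delta(x)\le2\sigma+12H/\kappa^2,$$

$$\psi(x,\lambda')\le H+\lambda'^\top\Delta(x)\le H+4\lambda^\top\Delta(x)+10H/\kappa^2\le8\sigma+11H/\kappa^2.$$

The last step uses $\lambda^\top\Delta(x)\le\psi(x,\lambda)$. Both bounds are $O(K^3\sigma)$, and hence at most $K^4\sigma$. ∎

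Put $\lambda^\circ=(1-\mu)\lambda^*+\mu\bar\lambda$. Let $\sigma$ be the least level that is at least $\max\{s,\psi(x^*,\lambda^\circ)\}$, and define

$$X'=\{x\in X:\psi(x,\lambda^\circ)\le2\sigma\},\qquad W'=\{\lambda\in W:\psi(x,\lambda)\le3\sigma\ \ \forall x\in X'\}.$$

These are compact convex sets containing $x^*$ and $\lambda^\circ$, respectively. Lemma 1 and convexity give

$$X'\supset x^*+K^{-4}(\bar X-x^*),\qquad W'\supset\lambda^\circ+K^{-4}(\bar W-\lambda^\circ).$$

So $Q'=X'\times W'$ is a $3\sigma$-rectangle, and

$$w_j(X')\ge K^{-6}w_j(X),\qquad w_i(W')\ge K^{-6}w_i(W).\tag{7}$$

Lemma 1 also gives

$$\psi(x^*,\lambda')\le K^4\sigma\quad\text{for all }\lambda'\in\bar W.\tag{8}$$

Finally, define

$$X^g=(1-2\eta)x^*+\eta\operatorname{cen}(X')+\eta X',\qquad W^g=(1-2\eta)\lambda^\circ+\eta\operatorname{cen}(W')+\eta W'.$$

Every point of $X^g$ is $\gamma$-deep in $X'$, and every point of $W^g$ is $\gamma$-deep in $W'$. Call the stage **good** if

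$$\hat x\in X^g+r_X\mathbb B,\qquad\hat\lambda\in W^g+r_W\mathbb B,\qquad\hat\sigma=\sigma.$$

In a good stage, $Q'$ is compatible. Note also that step 1 always ensures $r_Xr_W\le\rho\le\sigma$.

### C.2 Regret Within a Stage

Let $g(\lambda)=\sum_t\lambda^\top(F_t(x_t)-F_t(x^*))$, summed over the stage. This function is affine. Whatever the member plays,

$$g(\lambda)\ge-\psi(x^*,\lambda).\tag{9}$$

**Lemma 2.** *(a) In a good stage that is not greedy, $g(\lambda^*)\le4\rho+26\eta\sigma$.*

*(b) In a greedy stage with $\sigma>s$, we have $g(\lambda^*)\le-\sigma/4$ with probability at least $K^{-C}$ over $\check\lambda$.*

*Proof.* (a) Take $\tilde x\in X^g$ within $r_X$ of $\hat x$, and $\tilde\lambda\in W^g$ within $r_W$ of $\hat\lambda$. The point $\tilde x$ is feasible in step 3. Hence $\hat\lambda^\top(F_t(x_t)-F_t(\tilde x))\le0$ and $\|x_t-\tilde x\|\le2r_X$. By (4),

$$\sum_t\tilde\lambda^\top(F_t(x_t)-F_t(\tilde x))\le2r_Xr_W\le2\rho.$$

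Write $\tilde x=(1-2\eta)x^*+2\eta x'$ with $x'\in X'$. Convexity and (5) give

$$\tilde\lambda^\top(\Phi(\tilde x)-\Phi(x^*))\le2\eta\,\psi(x',\tilde\lambda)\le6\eta\sigma.$$

Thus $g(\tilde\lambda)\le2\rho+6\eta\sigma$. For some $\lambda'\in W'$,

$$\tilde\lambda=(1-2\eta)(1-\mu)\lambda^*+(1-2\eta)\mu\bar\lambda+2\eta\lambda'.$$

By (8) and (9), $g(\bar\lambda)\ge-K^4\sigma$ and $g(\lambda')\ge-3\sigma$. Therefore

$$(1-2\eta)(1-\mu)g(\lambda^*)\le2\rho+12\eta\sigma+\sigma/K\le2\rho+13\eta\sigma.$$

The factor on the left is at least $1/2$, which proves (a).

(b) Since $\sigma>s$, the minimality of $\sigma$ gives $\psi(x^*,\lambda^\circ)>\sigma/2$. Put $\mu'=\mu/m$. With probability at least $(\mu')^d/K$, we have $\check\lambda=(1-\mu')\lambda^*+\mu'\lambda'$ for some $\lambda'\in\bar W$. Assume this event.

Define $u\in(0,\mu)$ by $(1-u)(1-\mu')=1-\mu$, so that $(1-u)\mu'+u=\mu$. The point $\bar\lambda$ is $1/m$-deep in $\bar W$, and $(1-u)\mu'/\mu\le1/m$. Hence $\mu\bar\lambda=(1-u)\mu'\lambda'+u\lambda''$ for some $\lambda''\in\bar W$. Equivalently, $\lambda^\circ=(1-u)\check\lambda+u\lambda''$. Convexity and (8) now give

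$$\psi(x^*,\check\lambda)\ge\sigma/2-\sigma/K.$$

Greedy play makes (9) an equality at $\check\lambda$. Thus

$$(1-\mu')g(\lambda^*)=g(\check\lambda)-\mu'g(\lambda')\le-\sigma/2+2\sigma/K\le-\sigma/4.\qquad∎$$

### C.3 Identifying the Next Cell

Let $Q^+=X^+\times W^+$ be the cell produced in step 6.

**Lemma 3.** *In a good stage, the following hold.*

*(a) $\hat X\times\hat W$ is a $D\sigma$-rectangle.*

*(b) $w_j(X^+)\le D\,w_j(X')$ and $w_i(W^+)\le2D\,w_i(W')$ for all $i,j$.*

*(c) $X^+\supset X\cap(x^*+\rho\mathbb B)$ and $W^+\supset W\cap(\lambda^*+\rho\mathbb B)$.*

*Proof.* (a) Take compatible rectangles $X_1\times W_1$ and $X_2\times W_2$, with deep points $(x_1,\lambda_1)$ and $(x_2,\lambda_2)$ as in step 5. By (5) and (4),

$$\begin{aligned}\psi(x_1,\lambda_2)&=\psi(x_2,\lambda_2)+\psi(x_1,\lambda_1)-\psi(x_2,\lambda_1)+(\lambda_2-\lambda_1)^\top(\Phi(x_1)-\Phi(x_2))\\&\le6\sigma+4r_Wr_X\le10\sigma.\end{aligned}$$

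We extend this bound in each argument. The function

$$\lambda\mapsto\psi(x_1,\lambda)-\psi(x_2,\lambda)+3\sigma$$

is affine. On $W_2$ it is at least $\psi(x_1,\lambda)\ge0$, and at $\lambda_2$ it is at most $13\sigma$. By (2), $\psi(x_1,\lambda)\le13\sigma/\gamma$ on $W_2$.

Now fix $\lambda\in W_2$. By (5) and (6), the function

$$x\mapsto\psi(x,\lambda)-4\psi(x,\lambda_1)+12\sigma$$

is concave. On $X_1$ it is at least $\psi(x,\lambda)\ge0$, and at $x_1$ it is at most $25\sigma/\gamma$. By (2) again, $\psi\le D\sigma$ on $X_1\times W_2$.

The two rectangles were arbitrary. Separate convexity and continuity extend the bound to $\hat X\times\hat W$.

(b) Since $Q'$ is compatible, $X'\subset\hat X$ and $W'\subset\hat W$. By (a), convexity, and the definitions of $X'$ and $W'$,

$$x^*+\frac{\hat X-x^*}{D}\subset X',\qquad\lambda^\circ+\frac{\hat W-\lambda^\circ}{D}\subset W'.$$

The claim follows because $X^+=\hat X$, and $W^+$ lies in a translate of $\hat W/(1-\mu)$.

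(c) The Lipschitz property and $\rho\le\sigma$ give $X'\supset X\cap(x^*+\rho\mathbb B)$ and $W'\supset W\cap(\lambda^\circ+\rho\mathbb B)$. The map $\lambda\mapsto(1-\mu)\lambda+\mu\bar\lambda$ sends $W\cap(\lambda^*+\rho\mathbb B)$ into the latter set. ∎

### C.4 The Probability of a Good Stage

With $\log_+=\max\{\log,0\}$, define the potential

$$V(X\times W)=\sum_{i\le d,\,j\le n}c_{ij}\log_+\frac{K^{12}\,w_i(W)\,w_j(X)}{\rho}.$$

**Lemma 4.** *The stage is good with probability at least $L^{-C}e^{V(Q')-V(Q)}$. When it is good, $V(Q^+)\le V(Q')+C\log L$.*

*Proof.* Put $\alpha_i=\log\frac{w_i(W)}{w_i(W')}$ and $\alpha'_j=\log\frac{w_j(X)}{w_j(X')}$. Suppose the walk in step 1 stops at $(I,J)$. The sets $X^g$ and $W^g$ are translates of $\eta X'$ and $\eta W'$. By (1), the draws $\hat x$ and $\hat\lambda$ both succeed with probability at least

$$c\,\eta^{n+d}e^{-S},\qquad S=\sum_{i<I}\alpha_i+\sum_{j<J}\alpha'_j.$$

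The axes with $i\ge I$ or $j\ge J$ do not contribute, because their widths are at most $r_W$ or $r_X$, respectively.

Call $(i,j)$ *active* if $w_i(W)w_j(X)>\rho$. Decreasing either index preserves activity, so the walk visits each active pair with probability $2c_{ij}$. A step from $(i,j)$ adds either $\alpha_i$ or $\alpha'_j$ to $S$, with equal probabilities. Therefore

$$\mathbb ES=\sum_{(i,j)\text{ active}}c_{ij}(\alpha_i+\alpha'_j)\le V(Q)-V(Q').$$

For the inequality, (7) shows that each active term of $V$ decreases by exactly $c_{ij}(\alpha_i+\alpha'_j)$, while no other term increases.

Jensen's inequality gives $\mathbb Ee^{-S}\ge e^{V(Q')-V(Q)}$. The level is guessed correctly with probability $1/|\Sigma|\ge c/L$, and $\eta^{n+d}\ge L^{-C}$. This proves the first claim. The second follows from Lemma 3(b), which gives $V(Q^+)\le V(Q')+\beta\log(2D^2)$. ∎

### C.5 Combining the Stages

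**Number of stages.** Suppose all stages so far are good. By Lemma 3(c), the cell contains $(x^*,\lambda^*)$, and also the copy of $Q_0$ shrunk about that point by the factor $\rho/2$. Hence $\operatorname{vol}Q\ge(\rho/2)^{n+d}\operatorname{vol}Q_0$. Since $\rho\le s\le2$, the quantity $\operatorname{vol}(Q)/s$ can fall by a factor of at most $(2/\rho)^{n+m}$ in total.

Consider a good stage that ends before round $T$.

- If $D\sigma\le Ks$, then Lemma 3(a) and the stopping rule give $\operatorname{vol}(\hat X\times\hat W)<\operatorname{vol}(Q)/K$. Since $(1-\mu)^{-d}\le2$, we get $\operatorname{vol}Q^+\le2\operatorname{vol}(Q)/K$.
- Otherwise, the new level satisfies $\sigma>Ks/D$.

Volumes never increase, and levels never decrease in good stages. In both cases, therefore, $\operatorname{vol}(Q)/s$ falls by a factor of at least $K/D\ge\sqrt K$. A run of good stages thus reaches round $T$ within $N$ stages.

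**Probability.** Let $Q_r$ be the cell after stage $r$. Put $Z_r=e^{-V(Q_r)}$ if the first $r$ stages are good, and $Z_r=0$ otherwise. Keep $Z_r$ constant once the game has ended. Lemma 4 gives $\mathbb EZ_{r+1}\ge L^{-C}\,\mathbb EZ_r$. Since $V\ge0$ and $V(Q_0)\le\beta\log(2K^{12}/\rho)$,

$$\Pr[\text{all stages are good}]\ge\mathbb EZ_N\ge L^{-CN}K^{-C}\rho^\beta.$$

**Regret.** The cells and levels do not depend on the greedy index or on $\check\lambda$. Condition on a run in which all stages are good, and let $s^*$ be its final level.

If $s^*=\rho$, require the greedy index to be 0. Lemma 2(a) bounds the total regret by $N(4\rho+26\eta\rho)\le5N\rho$.

If $s^*>\rho$, require the greedy stage to be the last one in which the level rises, and require the event in Lemma 2(b). That stage has $\sigma=s^*$. The total regret is then at most

$$N(4\rho+26\eta s^*)-s^*/4=4N\rho.$$

In either case, the requirement holds with conditional probability at least $K^{-C}/(N+1)$. Since $N\log L+\log K=O(\sqrt{L\log L})$, Theorem 2 follows. ∎

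## D Omitted Proof of Theorem 3

The lower bound follows from Theorem 1. For the upper bound, we return to the unnormalized losses.

**From one member to a population.** Choose an $O(\rho)$-net $\mathcal N$ of $\mathcal S_m$ with $O(\rho^{-d})$ points, all of whose coordinates are at least $\rho/m$. Let $p$ be the probability bound in Theorem 2, and run

$$k=\big\lceil p^{-1}\log(|\mathcal N|/\rho)\big\rceil$$

independent copies of Algorithm 1. With probability at least $1-\rho$, every point of $\mathcal N$ has a successful member. Each $\mathrm{Reg}_a$ is at most $T$ and is $\sqrt m\,T$-Lipschitz in $\lambda$. So this population, which still uses lookahead, satisfies

$$\mathbb ER_{\rm F}(T)=O(N\rho T)\tag{10}$$

on every fixed loss sequence.

**Removing the lookahead.** Subtract constants so that all losses vanish at a fixed point of $\mathcal X$. This changes no regret. The resulting class $\mathcal F$ of vector losses is convex, and it is compact in the supremum norm by the Arzelà–Ascoli theorem. Rounding each observed loss to a finite $\rho$-net $\mathcal F_0\subset\mathcal F$ changes the front regret by at most $2\rho T$. It therefore suffices to handle the finite set of sequences $\mathcal F_0^T$.

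Fix a distribution $\pi$ on this set, and put

$$G_t=\mathbb E_\pi[F_t\mid F_1,\dots,F_{t-1}]\in\mathcal F.$$

The function $G_t$ is known before round $t$, so we can feed it to the lookahead population and play the resulting decisions. The sequence $(G_t)$ is independent of the population's randomness. Hence (10) holds for the losses $G_t$.

Conditional on the population's randomness, both

$$(F_t-G_t)(x_t^a)\quad\text{and}\quad(F_t-G_t)(x)\ \ \text{for fixed }x$$

are martingale differences with coordinates in $[-2,2]$. Apply Azuma's inequality with a union bound over the objectives, the members, and a $\rho$-net of $\mathcal X$ of size $O(\rho^{-n})$. The expected front regret for the true losses, under $\pi$, is then at most

$$r:=C\Big(N\rho T+\sqrt{T\log(k/\rho)}\Big).$$

Each randomized population of size $k$ without lookahead has a vector of expected front regrets, indexed by $\mathcal F_0^T$. These vectors form a convex set. Suppose none of them had all coordinates below $2r$. A separating hyperplane would then give a distribution $\pi$ under which every such population has expected front regret at least $2r$, contradicting the previous paragraph. So one population has expected front regret below $2r$ on every sequence in $\mathcal F_0^T$.

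Finally, take $\rho=c\varepsilon/\log(1/\varepsilon)$. Then $N=O(\sqrt{\log(1/\varepsilon)})$ and $\log(k/\rho)=O(\log(1/\varepsilon))$. For $T\ge C\varepsilon^{-2}\log(1/\varepsilon)$, we have $\rho\ge1/T$ and $2r+2\rho T\le\varepsilon T$. The population size is

$$k\le\varepsilon^{-\beta}\exp\Big(C\sqrt{\log\tfrac1\varepsilon\,\log\log\tfrac1\varepsilon}\Big).\qquad∎$$
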